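# Provably convergent Nesterov momentum on tame non-convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether Nesterov's method, with momentum tending to one and no restarts, converges on non-convex objectives. We work with tame functions, a class that contains all polynomials and all real-analytic functions. Our results are the following. *i)* For a smooth tame objective and a small constant step size, bounded iterates have finite length and converge to one critical point. Boundedness is automatic for coercive objectives. *ii)* Their gradient norm is $o(1/k)$, and their objective value exceeds its limit by at most $o(1/k^2)$. *iii)* Bounded solutions of the associated differential equation, with friction $\alpha/t$, have finite length when $\alpha>2$. For non-smooth objectives the same holds when $\alpha>3$. *iv)* Both thresholds in *iii)* are sharp for finite length.

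---

A bounded gradient trajectory of a real-analytic function has finite length, and so converges to a single point (Łojasiewicz 1984). This fact underlies much of the convergence theory of non-convex optimization. It extends to momentum methods as long as the momentum parameter stays bounded away from one.

Nesterov's method (Nesterov 1983) falls outside this theory. Its momentum is about $1-3/k$, so its friction vanishes and the constants in the Łojasiewicz argument degenerate. In discrete time, the usual energy can also increase where the objective is concave. To our knowledge, convergence of the unmodified method has been open even for coercive polynomials, and so has convergence of its continuous-time model.

A related argument appears in the analysis of momentum in factored matrix sensing by Ajayi et al. (2018). There the solutions form an orbit $\{U^\star R\}$ of the orthogonal group. Their proof tests the gradient against the displacement $Z-U^\star R$ from a *reference point that is chosen again at every step*. It ends with a contraction plus an additive term, which pays for the motion of that point. Our proof has a similar shape. A general objective has no symmetry or isometry property to supply the reference point, so our main task is to construct one.

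This paper contributes the following.

- Along any bounded path, and near any level of a tame function, we construct a moving reference point for which a convexity-type inequality holds with almost the ideal constant (Lemma 1).
- We find an energy that decreases along Nesterov's iterates for all momentum parameters in $[0,1]$, without convexity (Lemma 6).
- We deduce convergence of the method (Theorem 1) and of its continuous-time model (Theorem 2).

Some questions remain. Our step size depends on derivatives up to order four, and we do not reach the step $1/L$ of the convex theory. The non-smooth result is for continuous time only. The limit is a critical point, which need not be a minimizer.

## 1 Setup

We minimize $f:\mathbb R^n\to\mathbb R$. We write $\mathbb B$ for the closed unit ball, $d_H$ for the Hausdorff distance, and $\partial f$ for the Clarke subdifferential. For $C^1$ functions, $\partial f=\{\nabla f\}$.

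**Definition 1.** The function $f$ is *tame* if it is locally Lipschitz and its restrictions to balls are definable in an o-minimal structure over the real field.

Real-analytic functions are tame, as are locally Lipschitz semialgebraic functions. Besides classical convex geometry, we use three published facts.

**(F1)** (van den Dries 1998.) A definable function of one variable is $C^1$ and monotone on some interval $(0,r_0)$. In particular, it has a limit in $[-\infty,\infty]$ at $0$. A definable family of nonempty sets has a definable selection.

**(F2)** (Bolte et al. 2007; Davis et al. 2020.) For tame $f$, the graph of $\partial f$ over a ball is definable. For every absolutely continuous curve $z$ and almost every $s$,
$$(f\circ z)'(s)=\langle g,z'(s)\rangle\quad\text{for all }g\in\partial f(z(s)).$$
For a bounded definable curve, the exceptional set is definable and null, hence finite.

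**(F3)** (Fefferman and Shvartsman 2018.) There is a constant $\Gamma_n$ with the following property. Assign a nonempty compact convex subset of $\mathbb R^n$ to each point of a metric space. If this assignment has a $1$-Lipschitz selection on every set of at most $2^n$ points, then it has a $\Gamma_n$-Lipschitz selection on the whole space.

## 2 Nesterov's Method and Main Results

**Preliminaries.** A *gauge* is a positive nondecreasing function $\varphi$ on an interval $(0,r_0)$ such that $\int_0^{r_0}\varphi(r)\,dr/r<\infty$.

If $f$ is convex with minimum $f(x^\star)=0$, then the displacement $V=x-x^\star$ is $1$-Lipschitz and satisfies $\langle\nabla f(x),V\rangle\ge f(x)$. If $f$ is also quadratic, half of this displacement suffices. Our main tool recovers both statements approximately, with $x-V$ as a moving reference point.

**Lemma 1 (Displacement along a path).** *Let $f$ be tame, $\mathcal K$ a closed ball, $\beta\in\{\frac12,1\}$ and $\varepsilon>0$. There is a gauge $\varphi$ on some $(0,r_0)$ with the following property. For every $r<r_0$ and every $1$-Lipschitz path $x:[0,S]\to\mathcal K$, there is a $(\beta+\varepsilon)$-Lipschitz map $V:[0,S]\to\mathbb R^n$ with $\|V\|\le\varphi(r)$ and*
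$$\langle g,V(s)\rangle\ge f(x(s))-\varepsilon\big(|f(x(s))|+r+r^\beta\|g\|\big)\tag{1}$$
*whenever $f(x(s))\le r$ and $g\in\partial f(x(s))$.*

The level $0$ need not be the minimum of $f$, and $\varphi$ does not depend on the path or on its length.

**The algorithm.** Starting from $y_0=x_0$, the method iterates
$$x_{k+1}=y_k-\eta\nabla f(y_k),\qquad y_{k+1}=x_{k+1}+\mu_{k+1}(x_{k+1}-x_k).\tag{2}$$
We assume that $\mu_k\in[0,1]$ and $k(1-\mu_k)\to\alpha<\infty$. Nesterov's original parameters have $\alpha=3$, as does the common choice $\mu_k=\frac{k-1}{k+2}$.

**Main theorems.**

**Theorem 1 (Convergence of the iterates).** *Let $f$ be tame and $C^4$, and let $\alpha>2$. For every $R>0$ there is $\eta_0=\eta_0(f,R,\alpha)>0$ such that, for $0<\eta\le\eta_0$, every run of (2) with $\sup_k\|x_k\|\le R$ satisfies*
$$\sum_k\|x_{k+1}-x_k\|<\infty .$$
*Its limit $x_\infty$ is a critical point, and*
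$$f(x_k)\le f(x_\infty)+o(k^{-2}),\qquad \|\nabla f(x_k)\|=o(k^{-1}).$$
*If $f$ is coercive, then for every $x_0$ the run is bounded, and these conclusions hold, for all sufficiently small $\eta$.*

**Theorem 2 (Convergence in continuous time).** *Let $f$ be tame. Let $x:[t_0,\infty)\to\mathbb R^n$, with $t_0>0$, be a bounded curve with locally absolutely continuous velocity such that*
$$\ddot x+\frac{\alpha}{t}\,\dot x\in-\partial f(x)\quad\text{almost everywhere}.\tag{3}$$
*Assume either that $\alpha>3$, or that $\alpha>2$ and $f$ has a locally Lipschitz gradient. Then $x$ has finite length, its limit satisfies $0\in\partial f(x_\infty)$, and*
$$0\le f(x(t))+\tfrac12\|\dot x(t)\|^2-f(x_\infty)=o(t^{-2}).$$

The proofs are in the appendices, and the mechanism is as follows. Let $E$ be the energy above its limit. Testing (3) against $V$ shows that $\|\dot x\|^2$ is on average at least about $E/(\beta+\frac12)$. Friction therefore removes energy at a relative rate of about $\alpha/((\beta+\frac12)t)$ or more. If $\alpha>2\beta+1$, then $t\sqrt{E(t)}$ contracts along a geometric sequence of times, up to additive terms that the gauge makes summable. This quantity bounds the distance travelled between consecutive times of the sequence.

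**Remark 1.** The thresholds on $\alpha$ depend neither on the dimension nor on a Łojasiewicz exponent. Critical points may be degenerate and need not be isolated.

**Remark 2.** The rates are asymptotic statements about a single run. They are not uniform over a class of objectives, so they do not conflict with oracle lower bounds.

## 3 Related Work

Equation (3) was linked to Nesterov's method by Su, Boyd, and Candès (2016). For convex objectives and $\alpha>3$, convergence is due to Chambolle and Dossal (2015) and Attouch et al. (2018). The convex case $\alpha=3$ was settled by Jang and Ryu (2025) and by Boţ, Fadili, and Nguyen (2025). Aujol, Dossal, and Rondepierre (2019) obtain faster rates for convex functions under growth conditions and an assumed inequality like (1), with a fixed reference point.

For non-convex tame objectives, gradient trajectories were treated by Łojasiewicz (1984) and Kurdyka (1998). Constant friction was treated by Haraux and Jendoubi (1998) and by Bégout, Bolte, and Jendoubi (2015). The discrete results we know either keep the momentum away from one (Ochs et al. 2014; Josz, Lai, and Li 2023) or add a safeguarding step (Li and Lin 2015).

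The closest results are those of László (2021), for momentum $\bar\mu k/(k+\alpha)$ with $\bar\mu<1$, and of Boţ, Csetnek, and László (2020), for friction $\gamma+\alpha/t$ with $\gamma>0$. Our theorems concern the excluded cases $\bar\mu=1$ and $\gamma=0$. Vanishing friction was studied by Cabot, Engler, and Gadat (2009) and by Haraux and Jendoubi (2013), under additional conditions on the potential.

Several of our devices have earlier sources. Differentiating an extremal definable curve follows Kurdyka (1998). The convex sets in Lemma 4 are modelled on those used for Whitney extension and Lipschitz selection (Fefferman and Shvartsman 2018). The averaging identity is a form of the virial theorem. Lemma 6 uses a modified energy, as in the analysis of symplectic integrators (Hairer, Lubich, and Wanner 2006).

## 4 Examples

### 4.1 Factored matrix sensing

Let $f(U)=\frac12\|\mathcal A(UU^\top)-y\|^2$, with $\mathcal A$ linear and $y$ arbitrary. This polynomial is coercive whenever $\mathcal A(UU^\top)\ne0$ for all $U\ne0$. Any restricted isometry constant below one ensures this. By Theorem 1, from any start and with a small step, Nesterov's iterates $U_k$ converge to a critical point. The factors themselves converge, with no need to align them by rotations.

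### 4.2 Sharpness of the thresholds in Theorem 2

For $f(x)=x^2/2$ and $\alpha=2$, the solution $x(t)=\sin(t)/t$ has infinite length.

For $f(x)=|x|$ and $\alpha=3$, differentiation shows that $W=t^2|x|+\frac12(2x+t\dot x)^2$ is constant. Take a solution with $W>0$. Then $x=O(t^{-2})$ and $\dot x=O(t^{-1})$, so $E=|x|+\frac12\dot x^2$ satisfies $t^2E\to W$. Since $\dot E=-3\dot x^2/t$, we have $\int_t^{2t}\dot x^2\ge c/t$ for large $t$ and some $c>0$. Hence $\int_t^{2t}|\dot x|$ is bounded away from zero, and the length is infinite.

## 5 Conclusion

On smooth tame objectives, and with a small constant step, bounded runs of Nesterov's method converge without convexity or restarts. The proof compares the iterates with a moving reference point whose existence follows from tameness alone. It would be useful to extend the result to larger steps and to proximal methods.

## References

- Ajayi, T.; Mildebrath, D.; Kyrillidis, A.; Kollias, G.; Ubaru, S.; Bouchard, K. 2018. Provably convergent acceleration in factored gradient descent with applications in matrix sensing. arXiv:1806.00534.
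- Attouch, H.; Chbani, Z.; Peypouquet, J.; Redont, P. 2018. Fast convergence of inertial dynamics and algorithms with asymptotic vanishing viscosity. *Math. Program.* 168.
- Aujol, J.-F.; Dossal, C.; Rondepierre, A. 2019. Optimal convergence rates for Nesterov acceleration. *SIAM J. Optim.* 29.
- Bégout, P.; Bolte, J.; Jendoubi, M. A. 2015. On damped second-order gradient systems. *J. Differential Equations* 259.
- Bolte, J.; Daniilidis, A.; Lewis, A.; Shiota, M. 2007. Clarke subgradients of stratifiable functions. *SIAM J. Optim.* 18.
- Boţ, R. I.; Csetnek, E. R.; László, S. C. 2020. A second-order dynamical approach with variable damping to nonconvex smooth minimization. *Appl. Anal.* 99.
- Boţ, R. I.; Fadili, J.; Nguyen, D.-K. 2025. The iterates of Nesterov's accelerated algorithm converge in the critical regimes. Preprint.
- Cabot, A.; Engler, H.; Gadat, S. 2009. On the long time behavior of second order differential equations with asymptotically small dissipation. *Trans. Amer. Math. Soc.* 361.
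- Chambolle, A.; Dossal, C. 2015. On the convergence of the iterates of the "fast iterative shrinkage/thresholding algorithm". *J. Optim. Theory Appl.* 166.
- Davis, D.; Drusvyatskiy, D.; Kakade, S.; Lee, J. D. 2020. Stochastic subgradient method converges on tame functions. *Found. Comput. Math.* 20.
- Fefferman, C.; Shvartsman, P. 2018. Sharp finiteness principles for Lipschitz selections. *Geom. Funct. Anal.* 28.
- Hairer, E.; Lubich, C.; Wanner, G. 2006. *Geometric Numerical Integration*. Springer.
- Haraux, A.; Jendoubi, M. A. 1998. Convergence of solutions of second-order gradient-like systems with analytic nonlinearities. *J. Differential Equations* 144.
- Haraux, A.; Jendoubi, M. A. 2013. Asymptotics for a second order differential equation with a linear, slowly time-decaying damping term. *Evol. Equ. Control Theory* 2.
- Jang, U.; Ryu, E. K. 2025. Point convergence of Nesterov's accelerated gradient method: an AI-assisted proof. Preprint.
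- Josz, C.; Lai, L.; Li, X. 2023. Convergence of the momentum method for semialgebraic functions with locally Lipschitz gradients. *SIAM J. Optim.* 33.
- Kurdyka, K. 1998. On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier* 48.
- László, S. C. 2021. Convergence rates for an inertial algorithm of gradient type associated to a smooth non-convex minimization. *Math. Program.* 190.
- Li, H.; Lin, Z. 2015. Accelerated proximal gradient methods for nonconvex programming. *NeurIPS*.
- Łojasiewicz, S. 1984. Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria 1982–1983*, Bologna.
- Nesterov, Y. 1983. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Math. Dokl.* 27.
- Ochs, P.; Chen, Y.; Brox, T.; Pock, T. 2014. iPiano: inertial proximal algorithm for nonconvex optimization. *SIAM J. Imaging Sci.* 7.
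- Su, W.; Boyd, S.; Candès, E. 2016. A differential equation for modeling Nesterov's accelerated gradient method. *J. Mach. Learn. Res.* 17.
- van den Dries, L. 1998. *Tame Topology and O-minimal Structures*. Cambridge University Press.

## A Supporting lemmata

Lemmata 2–5 lead to the proof of Lemma 1, and we fix $f,\mathcal K,\beta$ as in that lemma. For $r\in(0,1)$ and $\rho>0$, let $b_\beta(\rho)$ be the point of $[0,\beta]$ nearest to $\log\rho/\log r$. Set $b_\beta(0)=\beta$. The dependence on $r$ is left implicit.

**Lemma 2.** *Let $w(r)$ be a bounded definable curve. Then $\|w'\|$ is integrable near $0$. Moreover, as $r\to0$, we have $rw'\to0$ and*
$$rw'=b_\beta(\|w\|)\,w+o(\|w\|+r^\beta).$$

*Proof.* The coordinates of $w$ are bounded and monotone near $0$, so $\|w'\|$ is integrable. The limit of $r\|w'\|$ exists by (F1), and integrability forces it to be zero.

For the last claim we may assume $w=\rho u$, with $\rho>0$ and $\|u\|=1$. Let $a=\lim r\rho'/\rho$. By l'Hôpital's rule, $\log\rho/\log r\to a$. Since $\rho$ is bounded, $a\ge0$.

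If $a\le\beta$, then $b_\beta(\rho)\to a$, and
$$rw'=(r\rho'/\rho)\,w+\rho\,ru'=aw+o(\rho).$$
If $a>\beta$, then $w=r^\beta\tilde w$, where $\tilde w$ is definable and tends to $0$. Both $w$ and $rw'=r^\beta(\beta\tilde w+r\tilde w')$ are then $o(r^\beta)$. ∎

Fix $\delta\in(0,1)$. For a finite set $Z\subset\mathcal K$, call $V:Z\to\mathbb R^n$ *admissible* if, for all $z,z'\in Z$ and $g\in\partial f(z)$,
$$\big\|V(z)-V(z')-b_\beta(\|z-z'\|)(z-z')\big\|\le\delta(\|z-z'\|+r^\beta),\tag{4}$$
$$\big|\langle g,V(z)\rangle-b_1(|f(z)|)f(z)\big|\le\delta(|f(z)|+r).\tag{5}$$

**Lemma 3.** *For every $N$ there is a gauge $\varphi(r)\ge r^\beta$ such that, for all small $r$, every $Z\subset\mathcal K$ with $|Z|\le N$ carries an admissible map with $\|V\|\le\varphi(r)$.*

*Proof.* Choose an even integer $m\ge4/\delta$. The function
$$\tilde b_\beta(\rho)=\tfrac1m\,\#\{1\le j\le\beta m:\rho^m\le r^j\}$$
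is semialgebraic in $(r,\rho)$ and differs from $b_\beta$ by at most $\delta/4$. Call a map *strictly admissible* if (4) and (5) hold with $\tilde b$ in place of $b$ and $\delta/2$ in place of $\delta$. This condition is definable, and it implies admissibility.

For an $N$-tuple $Z$, let $\psi(r,Z)\in[0,\infty]$ be the infimum of $\max\|V\|$ over strictly admissible maps. Put
$$\psi(r)=\sup_Z\min\{1,\psi(r,Z)\}.$$
By (F1), there is a definable tuple of curves $Z(r)=(z_i(r))$ with $\psi(r,Z(r))\ge\psi(r)/2$.

Set $V(z_i(r))=rz_i'(r)$. For small $r$ this is well defined, because two of the curves either coincide near $0$ or stay distinct there. Apply Lemma 2 to $z_i-z_j$ with exponent $\beta$, and to $f(z_i)$ with exponent $1$. Together with (F2), this shows that $V$ is strictly admissible for small $r$. Therefore
$$\psi(r)\le2r\max_i\|z_i'(r)\|.$$
It follows that $\psi\to0$ and that $\psi(r)/r$ is integrable near $0$. The function $\varphi=\psi+r^\beta$ is positive, definable and tends to zero, so it is nondecreasing near $0$. Once $\psi(r)<1$, every tuple satisfies $\psi(r,Z)<\varphi(r)$. ∎

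**Lemma 4.** *There is a gauge $\varphi(r)\ge r^\beta$ such that, for all small $r$, there are vectors $Y(z)$ and origin-symmetric compact convex sets $\sigma(z)$, for $z\in\mathcal K$, with these properties:*

*(a) $\|Y(z)\|\le\varphi(r)$, and $Y$ satisfies (5).*

*(b) Every $u\in\sigma(z)$ satisfies $\|u\|\le\varphi(r)/\delta$, and $|\langle g,u\rangle|\le|f(z)|+r$ for all $g\in\partial f(z)$.*

*(c) $d_H(\sigma(z),\sigma(z'))\le\Gamma_n(\|z-z'\|+r^\beta)$.*

*(d) $Y(z)-Y(z')-b_\beta(\|z-z'\|)(z-z')\in2\delta\,\sigma(z)+\delta(\|z-z'\|+r^\beta)\mathbb B$.*

*Proof.* Use Lemma 3 with $N=(n+1)(2^n+1)+1$. In this proof, admissible maps are also required to be bounded by $\varphi(r)$.

Fix $z$. For each $Z$ with $|Z|\le2^n+1$, the values at $z$ of the admissible maps on $Z\cup\{z\}$ form a compact convex set. Any $n+1$ of these sets intersect, by the choice of $N$. By Helly's theorem they have a common point, which we call $Y(z)$. This gives (a).

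Let $\mathcal C(z)$ be the set of all vectors satisfying the inequalities in (b). Give $\mathcal K$ the metric $\varrho(z,z')=\|z-z'\|+r^\beta$ for $z\ne z'$. Let $\sigma(z)$ be the closure of the set of values $U(z)$, where $U$ ranges over the $\Gamma_n$-Lipschitz selections of $\mathcal C$ on $(\mathcal K,\varrho)$. These selections form a symmetric convex family that contains $0$. Properties (b) and (c) follow.

For (d), fix $z\ne z'$ and call its left side $e$. Define $\mathcal C'=\mathcal C$, except that
$$\mathcal C'(z)=\{u\in\mathcal C(z):\|2\delta u-e\|\le\delta\varrho(z,z')\}.$$
Let $|Z|\le2^n$. By the choice of $Y$, there are admissible maps $V,V'$ on $Z\cup\{z,z'\}$ with $V(z)=Y(z)$ and $V'(z')=Y(z')$. By (4) and (5), the map $(V-V')/(2\delta)$ is a $1$-Lipschitz selection of $\mathcal C$ on that set. By (4) for $V'$, its value at $z$ lies in $\mathcal C'(z)$.

Now (F3) gives a $\Gamma_n$-Lipschitz selection of $\mathcal C'$ on $\mathcal K$. Its value at $z$ belongs to $\sigma(z)\cap\mathcal C'(z)$, which proves (d). ∎

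**Lemma 5.** *To each origin-symmetric convex body $\sigma\subset\mathbb R^n$ one can assign a symmetric positive definite matrix $\Sigma(\sigma)$ such that*
$$\sigma\subset\Sigma(\sigma)\mathbb B\subset C\sigma,\qquad\|\Sigma(\sigma)-\Sigma(\sigma')\|\le C\,d_H(\sigma,\sigma'),$$
*where $C$ depends only on $n$.*

*Proof.* Let $\zeta$ be a standard Gaussian vector. For a symmetric compact convex set $\tau$ with support function $h_\tau$, put
$$M(\tau)=\mathbb E\big[h_\tau(\zeta)(\zeta\zeta^\top-I)\big]=\mathbb E\big[\nabla h_\tau(\zeta)\,\zeta^\top\big].$$
The equality is Gaussian integration by parts. The first expression is symmetric and is Lipschitz for $d_H$. The second gives $M(\tau)\mathbb B\subset\tau$, because $\nabla h_\tau\in\tau$ almost everywhere.

For a unit vector $u$, the number $u^\top M(\tau)u$ is a Gaussian average of the distributional second derivative of $h_\tau$ along lines parallel to $u$. On each such line, $h_\tau$ is convex with asymptotic slopes $\pm h_\tau(u)$. So this number is nonnegative, and it is positive when $h_\tau(u)>0$. By scaling and Blaschke's compactness theorem, there is $c=c(n)>0$ such that
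$$\tau\subset d\,\mathbb B\ \text{ and }\ h_\tau(u)\ge d/\sqrt n\quad\Longrightarrow\quad u^\top M(\tau)u\ge cd.\tag{6}$$

Define
$$d_k=\max_{\dim L=k}\ \min_{u\in L,\,\|u\|=1}h_\sigma(u),\qquad\tau_k=\sigma\cap d_k\mathbb B,\qquad P=\sum_{k=1}^nM(\tau_k).$$
Each $d_k$ is $1$-Lipschitz in $\sigma$. Shrinking points radially shows that $\tau_k$ is $3$-Lipschitz in $\sigma$. Hence $P$ is Lipschitz in $\sigma$, and $P\mathbb B\subset n\sigma$.

By John's theorem, $P_0\mathbb B\subset\sigma\subset\sqrt nP_0\mathbb B$ for a positive definite $P_0$, with eigenvalues $e_1\ge\dots\ge e_n$. Thus $e_k\le d_k\le\sqrt n\,e_k$. If $u$ is a unit vector in the span of the top $k$ eigenvectors of $P_0$, then $e_ku\in\tau_k$. By (6), the $k$-th largest eigenvalue of $P$ is therefore at least $ce_k$.

Consequently, $P_0^{-1}P$ has determinant at least $c^n$ and norm at most $n^{3/2}$. Its inverse is bounded in terms of $n$, so $\sigma\subset C'P\mathbb B$ with $C'=C'(n)$. Take $\Sigma(\sigma)=C'P$. ∎

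**Proof of Lemma 1.** In this proof, $C$ and the constants in $O(\cdot)$ depend only on $n$. Take a large number $\Lambda$, and apply Lemma 4 with $\delta=\Lambda^{-2}$. Let $r$ be small enough that also $\log(1/r)\ge1/\delta$. Write $\ell=r^\beta$ and $b=b_\beta$.

The field $Y$ need not be continuous, so we smooth it along the path with a linear filter. Extend the path by $x(s)=x(0)$ for $s<0$. Let $\hat x(s)$ be the value of $x$ at the largest multiple of $\delta\ell$ not exceeding $s$, so that $\|\hat x-x\|\le\delta\ell$. Define the piecewise constant functions
$$Y_s=Y(\hat x(s)),\qquad\Sigma_s=\Sigma\big(\sigma(\hat x(s))+\Lambda\ell\,\mathbb B\big),\qquad A_s=b(\Sigma_s),$$
where $b$ acts on the eigenvalues. Then $\Sigma_s\succeq\Lambda\ell I$ and $0\preceq A_s\preceq\beta I$. Let $V$ solve
$$V'=A_sx'-\Lambda w,\qquad w=\Sigma_s^{-1}(V-Y_s),\tag{7}$$
with $V=Y_0$ for $s\le0$. The number $m=\sup_{s\le S}\|w(s)\|$ is finite. We claim that $m\le C\Lambda^{-2}$.

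Fix $s_0\le S$ and a unit eigenvector $u$ of $\Sigma_{s_0}$, with eigenvalue $d\ge\Lambda\ell$. For $s\le s_0$, put $\theta=(s_0-s)/d$. Lemma 4(c) and Lemma 5 give
$$\|(\Sigma_s-dI)u\|\le Cd\,(\theta+\Lambda^{-1}).\tag{8}$$
We have $|b(\lambda)-b(d)|\le2|\lambda-d|/d$ for all $\lambda>0$. For $\lambda\ge d/2$ this follows from the derivative of the logarithm, and for $\lambda<d/2$ from $0\le b\le1$. The spectral theorem and (8) then give
$$\|(A_s-b(d)I)u\|\le C(\theta+\Lambda^{-1}).\tag{9}$$

Next apply Lemma 4(d) to $z=\hat x(s_0)$ and $z'=\hat x(s)$. Their distance $\rho$ is at most $\theta d+2\delta\ell$. On $\sigma(z)\subset\Sigma_{s_0}\mathbb B$, we have $|\langle u,\cdot\rangle|\le d$. Also,
$$\rho\,|b(\rho)-b(d)|\le\delta\rho\,|\log(\rho/d)|\le\delta d\,(1+\rho^2/d^2).$$
It follows that
$$\big|\big\langle u,\;Y_s-Y_{s_0}-b(d)(x(s)-x(s_0))\big\rangle\big|\le C\delta d\,(1+\theta^2).\tag{10}$$

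Consider the scalar function
$$\chi(s)=d^{-1}\big\langle u,\;V(s)-Y_{s_0}-b(d)(x(s)-x(s_0))\big\rangle.$$
It is bounded on $(-\infty,s_0]$, and $\chi(s_0)=\langle u,w(s_0)\rangle$. By (8) and (10),
$$\langle u,w(s)\rangle=\chi(s)+O\big((\theta+\Lambda^{-1})m+\delta(1+\theta^2)\big).$$
Using (7) and (9), we obtain
$$\frac d\Lambda\,\chi'+\chi=O\big((\theta+\Lambda^{-1})(m+\Lambda^{-1})+\delta(1+\theta^2)\big).$$
Integrating this equation from $-\infty$ to $s_0$ yields
$$|\chi(s_0)|\le C\int_0^\infty\Lambda e^{-\Lambda\theta}\big[(\theta+\Lambda^{-1})(m+\Lambda^{-1})+\delta(1+\theta^2)\big]\,d\theta\le C\Big(\frac m\Lambda+\frac1{\Lambda^2}\Big).$$
This holds for every $s_0$ and every vector of an orthonormal eigenbasis of $\Sigma_{s_0}$. Hence $m\le C(m/\Lambda+\Lambda^{-2})$, and the claim follows for large $\Lambda$.

By (7), $V$ is $(\beta+C/\Lambda)$-Lipschitz. At $z=x(s)$, Lemma 4(c,d) and Lemma 5 give
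$$V(s)-Y(z)=\Sigma_sw+(Y_s-Y(z))\in C\Lambda^{-2}\sigma(z)+C\Lambda^{-1}\ell\,\mathbb B.$$
Lemma 4(a,b) now gives $\|V\|\le C\varphi(r)$ and, for $g\in\partial f(z)$,
$$\langle g,V(s)\rangle\ge b_1(|f(z)|)f(z)-C\Lambda^{-1}\big(|f(z)|+r+r^\beta\|g\|\big).$$
If $f(z)\le r$, then $b_1(|f(z)|)f(z)\ge f(z)$, because $b_1=1$ on $[0,r]$ and $b_1\le1$ everywhere. Choose $\Lambda\ge C/\varepsilon$, and take $C\varphi$ as the gauge. ∎

For the discrete method we use the notation
$$F=\eta f,\quad G_k=\nabla F(y_k),\quad p_k=y_k-x_k,\quad v_k=x_{k+1}-x_k=p_k-G_k,\quad\gamma_k=1-\mu_k.$$
We also set $J(x,p)=\|p\|^2\langle x,p\rangle$ and
$$H(x,p)=F(x)+\tfrac12\|p\|^2+\tfrac12\langle\nabla F(x),p\rangle+\tfrac1{12}\langle p,\nabla^2F(x)p\rangle+\tfrac13\|\nabla F(x)\|^2.$$

**Lemma 6 (A decreasing energy).** *Let $f$ be $C^4$, $R>0$ and $0<\varepsilon\le\frac14$. There are $c,\eta_0>0$ such that the following holds for $\eta\le\eta_0$ and $E_k=(H-c\eta J)(x_k,p_k)$. If $x_0,\dots,x_k\in R\mathbb B$, then*
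$$E_{k+1}\le E_k-\tfrac12\|G_k\|^2-\gamma_{k+1}\big(1-\tfrac34\gamma_{k+1}-\varepsilon\big)\|v_k\|^2,\tag{11}$$
$$0\le E_k-F(y_k)\le(\tfrac12+\varepsilon)\|v_k\|^2+\varepsilon^{-1}\|G_k\|^2,\qquad F(x_{k+1})\le E_{k+1}.\tag{12}$$

*Proof.* Drop the index $k$, and write $x^+=y-G$ and $M=\nabla^2F(y)$. For small $\eta$, all points and vectors involved lie in $4R\mathbb B$. There the derivatives of $F$ of orders one to four are $O(\eta)$. Constants in $O(\cdot)$ depend only on $f$ and $R$. Let $\mathcal R$ stand for any term that is $O(\eta\|G\|^2+\eta\|p\|^4)$.

Every cubic polynomial $\phi$ satisfies
$$\phi(0)+\tfrac12\phi'(0)+\tfrac1{12}\phi''(0)=\phi(1)-\tfrac12\phi'(1)+\tfrac1{12}\phi''(1).$$
Apply this to the cubic Taylor polynomial of $s\mapsto F(x+sp)$. With
$$H_0=F(y)+\tfrac12\|p\|^2-\tfrac12\langle G,p\rangle+\tfrac1{12}\langle p,Mp\rangle,$$
we get
$$H(x,p)=H_0+\tfrac13\|\nabla F(x)\|^2+\mathcal R.\tag{13}$$

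Expanding at $y$, the five terms of $H(x^+,v)$ are
$$\begin{aligned}
F(x^+)&=F(y)-\|G\|^2+\mathcal R,\\
\tfrac12\|v\|^2&=\tfrac12\|p\|^2-\langle G,p\rangle+\tfrac12\|G\|^2,\\
\tfrac12\langle\nabla F(x^+),v\rangle&=\tfrac12\langle G,p\rangle-\tfrac12\|G\|^2-\tfrac12\langle G,Mp\rangle+\mathcal R,\\
\tfrac1{12}\langle v,\nabla^2F(x^+)v\rangle&=\tfrac1{12}\langle p,Mp\rangle-\tfrac16\langle G,Mp\rangle+\mathcal R,\\
\tfrac13\|\nabla F(x^+)\|^2&=\tfrac13\|G\|^2+\mathcal R.
\end{aligned}$$
Their sum is $H_0-\frac23\|G\|^2-\frac23\langle G,Mp\rangle+\mathcal R$. Since $Mp=G-\nabla F(x)+O(\eta\|p\|^2)$, subtracting (13) gives
$$H(x^+,v)-H(x,p)=-\|G\|^2-\tfrac13\|G-\nabla F(x)\|^2+\mathcal R.$$

The term $J$ absorbs the quartic part of $\mathcal R$. We have $J(y,p)=J(x,p)+\|p\|^4$ and $J(x^+,v)=J(y,p)+O(\|G\|\|p\|^2+\|G\|^2)$. Hence
$$J(x^+,v)-J(x,p)\ge\tfrac12\|p\|^4-O(\|G\|^2).$$
For a large enough $c=c(f,R)$, the function $\mathcal H=H-c\eta J$ therefore satisfies
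$$\mathcal H(x^+,v)\le\mathcal H(x,p)-(1-O(\eta))\|G\|^2.$$

With $\gamma=\gamma_{k+1}$ we have $p_{k+1}=(1-\gamma)v$, and
$$\begin{aligned}
\mathcal H(x^+,(1-\gamma)v)-\mathcal H(x^+,v)&=-\big(\gamma-\tfrac{\gamma^2}2\big)\|v\|^2-\tfrac\gamma2\langle\nabla F(x^+),v\rangle+O(\eta\gamma\|v\|^2)\\
&\le-\gamma\big(1-\tfrac34\gamma-O(\eta)\big)\|v\|^2+\tfrac14\|\nabla F(x^+)\|^2.
\end{aligned}$$
Since $\|\nabla F(x^+)\|\le(1+O(\eta))\|G\|$, the last two displays prove (11).

Finally, (13), together with $\nabla F(x)=G+O(\eta\|p\|)$ and $p=v+G$, gives
$$E_k-F(y)=\tfrac12\|v\|^2+\tfrac12\langle G,v\rangle+\tfrac13\|G\|^2+O(\eta\|v\|^2+\eta\|G\|^2).$$
The quadratic form on the right is positive definite. This and Young's inequality prove the first part of (12). The same form appears in the definition of $H$, which gives $F(x_{k+1})\le E_{k+1}$. ∎

**Lemma 7.** *Let $\varphi$ be a gauge. Suppose that $t_j>0$ with $1<\lambda_0\le t_{j+1}/t_j\le\lambda$, and that $r_j>0$ is nonincreasing with limit zero. Put $a_j=t_j\sqrt{r_j}$. If*
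$$r_{j+1}/r_j\le q+C\varphi(r_j)/a_j$$
*for all large $j$, where $q<\lambda^{-2}$, then $\sum_ja_j<\infty$.*

*Proof.* Discard finitely many indices, and choose $\xi\in(0,1)$ with $\xi^2>q\lambda^2$. Let $\mathcal B$ be the set of $j$ with $a_{j+1}>\xi a_j$. The hypothesis gives $a_j\le C'\varphi(r_j)$ for $j\in\mathcal B$.

Among the $j\in\mathcal B$ with $2^{-m-1}<r_j\le2^{-m}$, the numbers $t_j$ grow at least geometrically and are at most $C'2^{(m+1)/2}\varphi(2^{-m})$. The corresponding $a_j$ thus sum to $O(\varphi(2^{-m}))$. Since $\varphi$ is a gauge, these bounds are summable over $m$, so $\sum_{j\in\mathcal B}a_j<\infty$. It remains to sum the recursion
$$a_{j+1}\le\xi a_j+\lambda a_j\mathbf 1_{\mathcal B}(j).\qquad∎$$

## B Detailed proof of Theorem 1

We will choose $\varepsilon$ small in terms of $\alpha$ alone, and take $\eta_0$ from Lemma 6. Constants in $O(\cdot)$ depend only on $\alpha$. Constants $C$ may also depend on $\varepsilon$ and on the run.

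Consider a run in $R\mathbb B$. By Lemma 6, $E_k$ is nonincreasing and bounded below. Add a constant to $F$ so that $E_k\to0$. If $E_k$ reaches zero, then (11) shows that the run is eventually constant at a critical point. So assume that $E_k>0$ for all $k$.

For a large integer $t$, set
$$t'=\lceil(1+\varepsilon)t\rceil,\quad T=t'-t,\quad r=E_t,\quad D=E_t-E_{t'},\quad Q=\sum\|v_k\|^2 .$$
Here and below, sums without limits run over $t\le k<t'$. By (11), the limit $k\gamma_k\to\alpha$, and Cauchy–Schwarz,
$$Q\le(1+O(\varepsilon))\frac{tD}\alpha,\qquad\sum\|G_k\|^2\le2r,\qquad\sum\|v_k\|\le Ct\sqrt r.\tag{14}$$

Apply Lemma 1 to $F$ on $3R\mathbb B$, with $\beta=\frac12$, along the polygon through $y_t,\dots,y_{t'}$ parametrized by arclength. Its edges are $y_{k+1}-y_k=\mu_{k+1}v_k-G_k$. We obtain vectors $V_k$ at the vertices with
$$\|V_k\|\le\varphi(r),\qquad\|V_{k+1}-V_k\|\le(\tfrac12+\varepsilon)(\|v_k\|+\|G_k\|).$$
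By (12), $F(y_k)\le r$, and hence $|F(y_k)|\le2r-F(y_k)$. Thus (1) and (12) give, respectively,
$$\langle G_k,V_k\rangle\ge(1+\varepsilon)F(y_k)-4\varepsilon r-\|G_k\|^2,$$
$$F(y_k)\ge r-D-(\tfrac12+\varepsilon)\|v_k\|^2-\varepsilon^{-1}\|G_k\|^2.$$

Fix a cutoff $\omega_*:[0,1]\to[0,1]$ with $\int\omega_*\ge1-\varepsilon$. We take it to be the square of a smooth function with compact support in $(0,1)$. Put $\omega_k=\omega_*((k-t)/T)$. For large $t$ we have $(1-2\varepsilon)T\le\sum\omega_k\le T$. Therefore
$$\sum\omega_k\langle G_k,V_k\rangle\ge(1-O(\varepsilon))Tr-TD-(\tfrac12+O(\varepsilon))Q-Cr.\tag{15}$$

For an upper bound, use $G_k=\mu_kv_{k-1}-v_k$ and $\omega_t=\omega_{t'}=0$ to sum by parts:
$$\sum\omega_k\langle G_k,V_k\rangle=\sum\big\langle\omega_{k+1}\mu_{k+1}V_{k+1}-\omega_kV_k,\;v_k\big\rangle.$$
We have $|\omega_{k+1}\mu_{k+1}-\omega_k|\le C/t$. By (14) and Young's inequality, the right side is therefore at most
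$$\sum\|V_{k+1}-V_k\|\,\|v_k\|+\frac Ct\,\varphi(r)\sum\|v_k\|\le(\tfrac12+2\varepsilon)Q+Cr+C\varphi(r)\sqrt r.\tag{16}$$

For large $t$, we have $\varepsilon t\le T\le2\varepsilon t$ and $Cr\le\varepsilon^2tr$. Combining (14)–(16) gives
$$(1-O(\varepsilon))\,\varepsilon tr\le(1+O(\varepsilon))\frac{tD}\alpha+C\varphi(r)\sqrt r.$$
It follows that
$$\frac{E_{t'}}{E_t}\le q+\frac{C\varphi(r)}{t\sqrt r},\qquad q=1-\alpha\varepsilon+O(\varepsilon^2).\tag{17}$$

Define $t_{j+1}=\lceil(1+\varepsilon)t_j\rceil$, starting from a large integer, and put $r_j=E_{t_j}$. Then $t_{j+1}/t_j\le\lambda:=1+\varepsilon+\varepsilon^2$. Because $\alpha>2$, we can fix $\varepsilon$ so that
$$q\lambda^2=1-(\alpha-2)\varepsilon+O(\varepsilon^2)<1.$$
Lemma 7 gives $\sum_jt_j\sqrt{r_j}<\infty$. By the last bound in (14), the run has finite length. Since $E_k$ is nonincreasing, we also get $k^2E_k\to0$.

Both $x_k$ and $y_k$ now converge to a point $x_\infty$. By (11), $\|G_k\|^2\le2E_k$. Since $\nabla F$ is Lipschitz on bounded sets and $x_{k+1}=y_k-G_k$, it follows that $\|\nabla f(x_k)\|=o(k^{-1})$ and $\nabla f(x_\infty)=0$. By (12), $F(x_\infty)=0$ and $F(x_k)\le E_k=o(k^{-2})$.

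Finally, suppose that $f$ is coercive. Choose $R$ with $\{f\le f(x_0)+1\}\subset R\mathbb B$. Take $\eta\le\eta_0$ with $\eta\|\nabla f(x_0)\|^2\le3$. Since $p_0=0$, we have $E_0\le\eta(f(x_0)+1)$. If $x_0,\dots,x_k\in R\mathbb B$, then Lemma 6 gives $\eta f(x_{k+1})\le E_{k+1}\le E_0$, so $x_{k+1}\in R\mathbb B$. By induction the run stays in $R\mathbb B$, and the first part applies. ∎

## C Detailed proof of Theorem 2

Take $\beta=\frac12$ if $f$ has a locally Lipschitz gradient, and $\beta=1$ otherwise. In both cases $\alpha>2\beta+1$. Constants in $O(\cdot)$ now depend on $\alpha$ and on the Lipschitz constants over a ball containing the trajectory, but not on $\varepsilon$.

Write $g=-\ddot x-\frac\alpha t\dot x\in\partial f(x)$ and $E=f(x)+\frac12\|\dot x\|^2$. By (F2), $\dot E=-\frac\alpha t\|\dot x\|^2$. Add a constant to $f$ so that $E\to0$. If $E$ reaches zero, the trajectory is eventually constant at a critical point, so assume that $E>0$.

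For large $t$, put $T=\varepsilon t$, $r=E(t)$ and $D=r-E(t+T)$. All integrals below are over $s\in[t,t+T]$. We have
$$Q:=\int\|\dot x\|^2\le(1+\varepsilon)\frac{tD}\alpha,\qquad\int\|\dot x\|\le Ct\sqrt r.$$
Let $\omega(s)=\omega_*((s-t)/T)$, with $\omega_*$ as in Appendix B. For any Lipschitz curve $W$, integration by parts gives
$$\int\omega\langle g,W\rangle=\int\omega\langle\dot W,\dot x\rangle+\int\Big(\dot\omega-\frac\alpha s\,\omega\Big)\langle W,\dot x\rangle.\tag{18}$$
Because $\omega_*$ is the square of a smooth function, $|\dot\omega-\alpha\omega/s|\le C\sqrt\omega/t$.

Apply Lemma 1 to this piece of the trajectory, parametrized by arclength. In the original time, $\|\dot V\|\le(\beta+\varepsilon)\|\dot x\|$. Taking $W=V$ in (18) gives
$$\int\omega\langle g,V\rangle\le(\beta+\varepsilon)Q+C\varphi(r)\sqrt r.$$
On the other hand, $r\ge f(x)\ge r-D-\frac12\|\dot x\|^2$ on the interval. So (1) gives
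$$\int\omega\langle g,V\rangle\ge(1-O(\varepsilon))Tr-TD-\tfrac{1+\varepsilon}2\,Q-\varepsilon\int\omega\,r^\beta\|g\|.$$

If $\beta=1$, the last integral is $O(Tr)$. If $\beta=\frac12$, it is at most $Tr+\int\omega\|g\|^2$. In that case let $L$ be a Lipschitz constant of $\nabla f$ on the ball, and take $W=g$ in (18). For large $t$,
$$\int\omega\|g\|^2\le LQ+\tfrac12\int\omega\|g\|^2+\tfrac12Q,$$
so $\int\omega\|g\|^2\le(2L+1)Q$.

In both cases, comparing the upper and lower bounds yields
$$\frac{E((1+\varepsilon)t)}{E(t)}\le1-\frac{\alpha}{\beta+\frac12}\,\varepsilon+O(\varepsilon^2)+\frac{C\varphi(r)}{t\sqrt r}.$$
Since $\alpha/(\beta+\frac12)>2$, Lemma 7 applies for small $\varepsilon$, with $t_{j+1}=(1+\varepsilon)t_j$ and $r_j=E(t_j)$. It gives finite length and $t^2E(t)\to0$.

Finite length implies $\liminf\|\dot x\|=0$, so $f(x_\infty)=\lim E=0$. Taking $W$ constant in (18) shows that the averages $\int\omega g\big/\int\omega$ tend to zero. The map $\partial f$ is upper semicontinuous with compact convex values, and $x(t)\to x_\infty$. Hence $0\in\partial f(x_\infty)$. ∎
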